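\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tX}{\widetilde{\mathcal{X}}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\HSIC}{\mathrm{HSIC}}

\title{A Short Proof of Minimax Optimality for\\ Kernel Tests under Data Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorems of Schrab and Kim that their robust permutation tests, dcMMD and dcHSIC, are minimax optimal under adversarial data corruption. Each statistic is the norm of a vector whose average over permutations is exactly zero. As a result, one bounded differences inequality, which we prove in a few lines, controls both the observed and the permuted statistics, and no second moment of either has to be computed. Both lower bounds reduce to one lemma on a biased coin. The proof gives explicit constants and needs fewer hypotheses: the sample sizes need not be comparable, nor need the error levels $\alpha$ and $\beta$, and $1/\alpha-1$ permutations suffice.
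\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}

A few wrong records can make a sensitive nonparametric test reject a true null hypothesis. A test can be protected against such records by raising its threshold, and one then wants to know whether the resulting loss of power is avoidable. For kernel two-sample and independence testing the answer is known, but its proof draws on concentration results from several papers. Our aim is an argument that (i) covers both testing problems at once, (ii) keeps the sharp dependence on the sample size, the corruption level and the testing errors, and (iii) can be checked without consulting another source. We begin with the result in question and the idea behind the new proof.

\medskip\noindent\textbf{Robust testing.}
Testing with contaminated data goes back to \citet{huber1965}. In the model studied here, an adversary may overwrite any $r$ observations. \citet{schrab2025robust} introduced the DC procedure, which adds $2r$ times the sensitivity of the statistic to the usual permutation threshold. Their main results (Theorems 1 and 2 there) concern its use with the Maximum Mean Discrepancy \citep[MMD,][]{gretton2012} and the Hilbert--Schmidt Independence Criterion \citep[HSIC,][]{gretton2005}. With sample size $n$, level $\alpha$ and power $1-\beta$, these tests detect discrepancies of order
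\begin{equation}
\label{eq:rate}
\rho\coloneqq\max\biggl\{\sqrt{\frac{\Lambda}{n}},\ \frac rn\biggr\},
\qquad\text{where}\quad
\Lambda\coloneqq\max\{\log(e/\alpha),\log(e/\beta)\},
\end{equation}
and no robust test achieves a better rate when $\alpha\asymp\beta$ and $\alpha+\beta<0.4$.

\medskip\noindent\textbf{Permutation tests.}
The hard part of a power analysis is to bound the random permutation threshold with logarithmic dependence on $\alpha$. The existing proof uses a separate tail inequality for each permuted statistic \citep{kim2021,kim2022,kim2023}. It then compares the Monte Carlo threshold with the exact one \citep{schrab2023}, and invokes further inequalities for the observed statistics \citep{gretton2012,kim2023}. We use none of these results.

\medskip\noindent\textbf{Kernel MMD and HSIC.}
Both statistics have the form $\|S\|$ for a vector $S$ in a Hilbert space, and we work with $S$ itself. Under a uniform permutation, $S$ has mean zero by linearity. The permutation can be generated by independent swaps, and altering one swap affects at most three records. Hence the sensitivity bound that defines the DC test also shows that the permuted vector concentrates at zero. The tools involved are known: the vector inequality is due to \citet{pinelis1994}, and independent swaps are used for concentration by \citet{elyaniv2009} and \citet{golowich2021}. Our contribution is to show that they replace all the statistic-specific analysis.

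\medskip\noindent\textbf{Outline and summary.}
Section~\ref{sec:general} describes the setting and states three general lemmas. Sections~\ref{sec:twosample} and~\ref{sec:independence} state the optimality theorems for dcMMD and dcHSIC, which contain those of \citet{schrab2025robust}. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} discusses its limits. The kernel assumptions and the complete proofs are in the appendix.

\medskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$. Throughout, $\alpha,\beta\in(0,1)$, $r\in\{0,\dots,n\}$, and $\rho,\Lambda$ are as in \eqref{eq:rate}. The $(1-\alpha)$-quantile of $B+1$ numbers is the smallest $t$ exceeded by at most $\alpha(B+1)$ of them. For a kernel $k$, we write $k_y=k(y,\cdot)$ for the feature vector of $y$ in the reproducing kernel Hilbert space, and $\mu_P=\mE_{Y\sim P}\,k_Y$ for the mean embedding of $P$. The mean of a random vector $V$ is defined by $\langle\mE V,f\rangle=\mE\langle V,f\rangle$ for all $f$.

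\section{ROBUST TESTS BASED ON VECTOR STATISTICS}
\label{sec:general}

Section~\ref{subsec:framework} fixes the model. Sections~\ref{subsec:dc} and~\ref{subsec:coin} give the general results behind the upper and the lower bounds, respectively.

\subsection{Testing framework under data corruption}
\label{subsec:framework}

\noindent\textbf{Data and permutations.}
The clean dataset $\tX$ consists of $N$ independent records. A permutation $\pi$ of $[N]$ acts on a dataset $x$ as follows. In the two-sample problem, $N=n+m$ and $x^\pi=(x_{\pi(i)})_{i\in[N]}$. In the independence problem, $N=n$, the records are pairs $(y_i,z_i)$, and $x^\pi=((y_i,z_{\pi(i)}))_{i\in[n]}$. In both cases $(x^\sigma)^\pi=x^{\sigma\circ\pi}$, and $\tX^\pi$ has the same law as $\tX$ under the null.

\medskip\noindent\textbf{Robustness.}
We observe a \emph{corruption} $\X$, that is, a random dataset that differs from $\tX$ in at most $r$ records. It may depend arbitrarily on $\tX$, and even on the permutations drawn by the test. A possibly randomised test is \emph{valid} if it rejects with probability at most $\alpha$ for every null distribution and every corruption.

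\subsection{DC procedure: Validity and power from sensitivity}
\label{subsec:dc}

The DC test of \citet{schrab2025robust} takes a statistic $T$ and a sensitivity bound $\Delta>0$. It draws independent uniform permutations $\pi_1,\dots,\pi_B$, independently of $\tX$, and sets $\pi_0=\mathrm{Id}$. With $T_b=T(\X^{\pi_b})$ and $q$ the $(1-\alpha)$-quantile of $T_0,\dots,T_B$, it
\[
\text{rejects the null if}\quad T_0>q+2r\Delta .
\]
We consider $T=\|S\|$, where $S$ takes values in a Hilbert space and satisfies the following conditions for every dataset $x$.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em,itemsep=0pt]
\item For every $\pi$, changing one record of $x$ moves $S(x^\pi)$ by at most $\Delta$.
\item Changing the $i$th record moves $S(x)$ by at most a constant $c_i$, where $\sum_{i=1}^Nc_i^2\le 9n\Delta^2$.
\item The vector $S(x^\pi)$ is determined by $\pi(1),\dots,\pi(n)$, and its average over all $\pi$ is zero.
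\end{enumerate}
When $N=n$, condition (C2) follows from (C1) and the first half of (C3) is automatic. They are there to allow for unbalanced samples.

The only concentration inequality that we need is the following case of \citet[Theorem 3.5]{pinelis1994}. We include its proof.

\begin{lemma}[Bounded differences for vectors]
\label{lem:bd}
Let $F$ be a function of finitely many independent random variables, with values in a Euclidean space. Suppose that changing the $i$th variable moves $F$ by at most $c_i$, where $\sum_ic_i^2\le v$. Then, for all $t>0$,
\[
\mP\bigl(\|F-\mE F\|\ge t\bigr)\le 2e^{-t^2/(2v)} .
\]
\end{lemma}

Applying it once to the data and once to the permutation gives the power guarantee.

\begin{lemma}[Validity \& power of DC]
\label{lem:dc}
Let $T=\|S\|$, where $S$ satisfies \textup{(C1)--(C3)}.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The DC test is valid.
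\item If $B\ge1/\alpha-1$ and $\|\mE S(\tX)\|\ge16\,n\Delta\rho$, then the DC test rejects with probability at least $1-\beta$ under every corruption.
\end{enumerate}
\end{lemma}

The condition on $B$ cannot be weakened. If $B<1/\alpha-1$, then $q=\max_bT_b$ and the test never rejects.

\subsection{Biased coin: A limit for all robust tests}
\label{subsec:coin}

Let $\xi=(\xi_1,\dots,\xi_n)$ consist of i.i.d.\ signs, with mean $0$ under $\mE_0$ and mean $\varepsilon$ under $\mE_\varepsilon$. For $I\subseteq[n]$, let $\xi^I$ be $\xi$ with the entries in $I$ overwritten by $+1$.

\begin{lemma}[Robust testing of a coin]
\label{lem:coin}
Let $\alpha+\beta<0.4$ and $\varepsilon=\min\{1,\rho\}/3$. If $\psi\colon\{\pm1\}^n\to[0,1]$ satisfies $\mE_0\psi(\xi^I)\le\alpha$ for every $I$ with $|I|\le r$, then $\mE_\varepsilon\psi(\xi)<1-\beta$.
\end{lemma}

\section{OPTIMALITY OF ROBUST TWO-SAMPLE KERNEL TESTING}
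\label{sec:twosample}

\noindent\textbf{Robust two-sample testing.}
The clean data are two independent i.i.d.\ samples, $Y_1,\dots,Y_n\sim P$ followed by $Z_1,\dots,Z_m\sim Q$, labelled so that $n\le m$. The null hypothesis is $P=Q$.

\medskip\noindent\textbf{MMD statistic.}
The discrepancy is $\MMD_k(P,Q)=\|\mu_P-\mu_Q\|$. Its plug-in estimator is $\|S\|$, where
\begin{equation}
\label{eq:Smmd}
S(x)=\frac1n\sum_{i=1}^nk_{x_i}-\frac1m\sum_{i=n+1}^{n+m}k_{x_i}.
\end{equation}

\noindent\textbf{dcMMD.}
For a kernel with $0\le k\le K$, dcMMD is the DC test with this statistic and $\Delta=\sqrt{2K}/n$.

\begin{theorem}[Minimax optimal uniform separation of dcMMD]
\label{thm:mmd}
Let $0\le k\le K$ and $B\ge1/\alpha-1$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item (Uniform separation) The dcMMD test is valid. It has power at least $1-\beta$ under every corruption whenever
\[
\MMD_k(P,Q)\ge16\sqrt{2K}\,\rho .
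\]
\item (Minimax optimality) Let $\alpha+\beta<0.4$, and let $k$ be non-constant with parameter $\eta$ as in Assumption~\ref{ass:nonconstant}. There is a pair $(P,Q)$ with
\[
\MMD_k(P,Q)\ge\frac{\sqrt{2\eta}}{6}\min\{1,\rho\}
\]
against which every valid test has power less than $1-\beta$, even on uncorrupted data.
\end{enumerate}
\end{theorem}

The truncation at $1$ is needed because $\MMD_k\le\sqrt{2K}$, and it is also present in the lower bound proved by \citet{schrab2025robust}. Theorem~\ref{thm:mmd} contains their Theorem 1. They additionally assume that $k$ is characteristic, that $n\asymp m$, and that $B\ge3\alpha^{-2}\{\log(8/\beta)+\alpha(1-\alpha)\}$, which exceeds $1/\alpha$. For part (ii) they also assume translation invariance and $\alpha\asymp\beta$.

\section{OPTIMALITY OF ROBUST INDEPENDENCE KERNEL TESTING}
\label{sec:independence}

\noindent\textbf{Robust independence testing.}
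The clean data are $n$ i.i.d.\ pairs $(Y_i,Z_i)\sim P_{YZ}$. The null hypothesis is $P_{YZ}=P_Y\times P_Z$.

\medskip\noindent\textbf{HSIC statistic.}
For kernels $k$ and $\ell$, the discrepancy is
\[
\HSIC_{k,\ell}(P_{YZ})=\bigl\|\mE[k_Y\otimes\ell_Z]-\mE k_Y\otimes\mE\ell_Z\bigr\|,
\]
where the norm is that of the Hilbert tensor product, so that $\|f\otimes g\|=\|f\|\|g\|$. Writing $\bar k=\frac1n\sum_ik_{y_i}$ and $\bar\ell=\frac1n\sum_i\ell_{z_i}$, the plug-in estimator is $\|S\|$, where
\begin{equation}
\label{eq:Shsic}
S(x)=\frac1n\sum_{i=1}^nk_{y_i}\otimes\ell_{z_i}-\bar k\otimes\bar\ell
=\frac1n\sum_{i=1}^nk_{y_i}\otimes(\ell_{z_i}-\bar\ell).
\end{equation}

\noindent\textbf{dcHSIC.}
For $0\le k\le K$ and $0\le\ell\le L$, dcHSIC is the DC test with this statistic and $\Delta=4\sqrt{KL}\,(n-1)/n^2$.

\begin{theorem}[Minimax optimal uniform separation of dcHSIC]
\label{thm:hsic}
Let $0\le k\le K$, $0\le\ell\le L$ and $B\ge1/\alpha-1$.
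\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item (Uniform separation) The dcHSIC test is valid. It has power at least $1-\beta$ under every corruption whenever
\[
\HSIC_{k,\ell}(P_{YZ})\ge64\sqrt{KL}\,\rho .
\]
\item (Minimax optimality) Let $\alpha+\beta<0.4$, and let $k$ and $\ell$ be non-constant with parameters $\eta_Y$ and $\eta_Z$ as in Assumption~\ref{ass:nonconstant}. There is a distribution $P_{YZ}$ with
\[
\HSIC_{k,\ell}(P_{YZ})\ge\frac{\sqrt{\eta_Y\eta_Z}}{6}\min\{1,\rho\}
\]
against which every valid test has power less than $1-\beta$, even on uncorrupted data.
\end{enumerate}
\end{theorem}

This contains Theorem 2 of \citet{schrab2025robust}, which requires characteristic kernels and $B\ge\alpha^{-2}\{\log(8/\beta)+\alpha(1-\alpha)\}$, as well as translation invariance and $\alpha\asymp\beta$ for part (ii).

\section{RELATED WORK: OTHER ROUTES TO THE SEPARATION RATE}
\label{sec:related}

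\subsection{Upper bounds}

The proof of \citet{schrab2025robust} imports five probabilistic bounds. Two concern the observed and permuted MMD (\citealp[Theorem 7]{gretton2012}; \citealp[Theorem 5.1]{kim2021}). Two concern the observed and permuted HSIC \citep{kim2023}, and the latter rests in turn on an exponential inequality for permuted U-statistics \citep[Theorem 6.2]{kim2022}. The fifth is a Dvoretzky--Kiefer--Wolfowitz comparison of quantiles \citep[Proposition 4]{schrab2023}. Here Lemma~\ref{lem:bd} replaces the first four, and Markov's inequality replaces the fifth. We keep Schrab and Kim's comparison of corrupted and clean statistics, displayed in \eqref{eq:sandwich}. The sensitivity bounds, which we rederive, are due to \citet{kim2023}. See \citet{schrab2025unified} for a survey of this line of work.

Several other analyses are close to parts of ours. \citet{schneider2016} uses vector martingale inequalities for kernel embeddings under sampling without replacement, which is the situation of the permuted MMD. \citet{elyaniv2009} stop a shuffle early in order to treat unbalanced splits, and \citet{golowich2021} combine the three-position property of the shuffle with McDiarmid's inequality. \citet{xu2024} apply scalar bounded differences, term by term, to a permuted independence statistic. \citet{maillard2026} obtain the $n^{-1/2}$ MMD rate for uncorrupted data from a general theory of exchangeably weighted empirical processes. Applying a scalar inequality to $\|S\|$ leaves its permutation mean to be estimated. That step disappears for the vector $S$, whose permutation mean is zero.

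For uncorrupted data, power guarantees with few permutations are due to \citet{domingo2023,domingo2025}, whose quantile comparison covers every $B\ge1/\alpha-1$. Our Markov bound is cruder than theirs, but the factor $\beta$ that it loses appears only inside a logarithm.

\subsection{Lower bounds}

\citet{schrab2025robust} take the $n^{-1/2}$ term from \citet{kim2023}. For the $r/n$ term they build an adversary from an optimal transport map, following \citet{acharya2021}. We use the same two-point and four-point distributions as they do, but derive both terms directly. The $r/n$ term comes from writing the alternative as a contaminated null, a classical device in robust statistics \citep[see, e.g.,][]{chen2018}. The $n^{-1/2}$ term is the standard second moment bound for a likelihood ratio \citep[see, e.g.,][Chapter 2]{tsybakov2009}. Using that bound in both directions removes the condition $\alpha\asymp\beta$.

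\section{CONCLUSION}
\label{sec:conclusion}

The power of dcMMD and dcHSIC follows from two properties of the underlying vectors: they have small sensitivity, and they average to zero over permutations. The rate is optimal because each testing problem contains that of detecting a biased coin.

\medskip\noindent\textbf{Limitations and future work.}
We have not optimised the constants. The argument uses worst-case sensitivity only, so it does not benefit from small variance, and we make no claim about $L_2$ separation with shrinking bandwidths. It would be interesting to know whether a Bernstein version of Lemma~\ref{lem:bd} shortens those analyses as well.

\appendix

\section{ASSUMPTIONS}

All kernels are measurable and positive semi-definite. They are bounded, so the means of all vectors considered here exist by the Riesz representation theorem. The bound $0\le k\le K$ gives
\begin{equation}
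\label{eq:diam}
\|k_y-k_{y'}\|^2=k(y,y)+k(y',y')-2k(y,y')\le2K,
\end{equation}
and likewise $\|\ell_z-\ell_{z'}\|^2\le2L$. The lower bounds use the following condition.

\begin{assumption}[Non-constant kernel]
\label{ass:nonconstant}
There are $\eta>0$ and points $y_+,y_-$ with $\|k_{y_+}-k_{y_-}\|^2\ge2\eta$.
\end{assumption}

\citet{schrab2025robust} assume that $k(y,y')=\kappa(y-y')$ and $\kappa(0)-\kappa(w)\ge\eta$ for some $w$. This implies Assumption~\ref{ass:nonconstant} with $y_+=w$ and $y_-=0$. For the kernel $\ell$, we call the two points $z_+$ and $z_-$. For a sign $s$, the symbols $y_s$ and $z_s$ denote the corresponding points.

\section{PROOFS OF MINIMAX OPTIMALITY}

\subsection{Proof of Lemma~\ref{lem:bd}}

\begin{proof}
We combine the $\cosh$ potential of Pinelis with the chord argument from Hoeffding's lemma. Let $h$ be a fixed vector of norm $a$, and let $D$ be a centred random vector with $\|D\|\le c$. Then
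\[
\|h+D\|^2\le a^2+c^2+2\langle h,D\rangle .
\]
The right side lies in $[(a-c)^2,(a+c)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt w=\sum_{j\ge0}w^j/(2j)!$ is increasing and convex for $w\ge0$. Bounding it by its chord gives
\[
\mE\cosh\|h+D\|\le\frac{\cosh(a-c)+\cosh(a+c)}2=\cosh a\,\cosh c\le e^{c^2/2}\cosh\|h\| .
\]
Let $M_i$ be the conditional expectation of $F-\mE F$ given the first $i$ variables. This is a martingale with $M_0=0$, and $\|M_i-M_{i-1}\|\le c_i$ by independence. For $\lambda>0$, apply the last display conditionally with $h=\lambda M_{i-1}$ and $D=\lambda(M_i-M_{i-1})$, for each $i$ in turn. This yields $\mE\cosh(\lambda\|F-\mE F\|)\le e^{\lambda^2v/2}$. By Markov's inequality, $\mP(\|F-\mE F\|\ge t)\le2e^{\lambda^2v/2-\lambda t}$. Take $\lambda=t/v$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dc}}

\begin{proof}
Let $U_b=T(\tX^{\pi_b})$, and let $\tq$ be the $(1-\alpha)$-quantile of $U_0,\dots,U_B$. By (C1), $|T_b-U_b|\le r\Delta$ for all $b$, and therefore $|q-\tq|\le r\Delta$. Thus, for every corruption,
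\begin{equation}
\label{eq:sandwich}
U_0>\tq+4r\Delta\quad\Longrightarrow\quad\text{DC rejects}\quad\Longrightarrow\quad U_0>\tq .
\end{equation}

(i) Under the null, the law of $(U_0,\dots,U_B)$ is unchanged if $\tX$ is replaced by $\tX^\sigma$ for an independent uniform permutation $\sigma$. The permutations $\sigma\circ\pi_0,\dots,\sigma\circ\pi_B$ are i.i.d., so $U_0,\dots,U_B$ are exchangeable. At most $\alpha(B+1)$ of them exceed $\tq$, whence $\mP(U_0>\tq)\le\alpha$.

\medskip
(ii) Set $\mu=\mE S(\tX)$, $v=9n\Delta^2$ and $t=6\Delta\sqrt{n\Lambda}$. By hypothesis $\|\mu\|\ge2t+4r\Delta$. The tail bound in Lemma~\ref{lem:bd} equals
\[
p\coloneqq2e^{-2\Lambda}\le2\alpha\beta/e^2\le\alpha\beta/3 .
\]

\emph{Observed statistic.} We have $U_0\ge\langle S(\tX),\mu/\|\mu\|\rangle$. The right side is a real function of the independent records, with mean $\|\mu\|$. By (C2) and Lemma~\ref{lem:bd}, $\mP(U_0\le\|\mu\|-t)\le p$.

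\emph{Permuted statistics.} Fix a dataset $x$. Generate a uniform $\pi$ by the Fisher--Yates shuffle: start from the list $(1,\dots,N)$ and, for $i=1,\dots,N$, swap the entries in positions $i$ and $J_i$, where the $J_i$ are independent and uniform on $\{i,\dots,N\}$. The first $n$ entries are final after $n$ steps. By (C3), $S(x^\pi)$ is therefore a mean-zero function of $J_1,\dots,J_n$. Its finitely many values span a Euclidean space.

If $J_i$ is changed to $J_i'$, the two lists after step $i$ agree outside positions $i,J_i,J_i'$. The later swaps are the same for both lists, so the final lists differ in at most three positions. Hence $x^\pi$ changes in at most three records, and $S(x^\pi)$ moves by at most $3\Delta$, by (C1) for the identity permutation. Lemma~\ref{lem:bd} gives $\mP(\|S(x^\pi)\|\ge t)\le p$. Conditioning on $\tX=x$, we obtain $\mP(U_b>t)\le p$ for each $b\in[B]$.

\emph{Threshold.} If $\tq>t$, then more than $\alpha(B+1)$ of $U_0,\dots,U_B$ exceed $t$, so at least $\lfloor\alpha(B+1)\rfloor$ of $U_1,\dots,U_B$ do. Since $\alpha(B+1)\ge1$, this integer is at least $\alpha(B+1)/2$. Markov's inequality gives
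\[
\mP(\tq>t)\le\frac{Bp}{\alpha(B+1)/2}\le\frac{2p}\alpha .
\]

Outside an event of probability at most $p+2p/\alpha\le\beta$, we thus have $U_0>\|\mu\|-t\ge t+4r\Delta\ge\tq+4r\Delta$. The test then rejects by \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coin}}

\begin{proof}
\emph{Case $\rho=r/n$.} Here $r\ge1$ and $n\varepsilon\le r/3$. Put each index into $I$ with probability $\varepsilon$, independently of everything else. If the signs $\xi$ are fair, then the entries of $\xi^I$ are i.i.d.\ with mean $\varepsilon$. Conditioning on $I$ and using Markov's inequality,
\[
\mE_\varepsilon\psi(\xi)\le\alpha+\mP(|I|>r)\le\alpha+1/3<1-\beta .
\]

\emph{Case $\rho=\sqrt{\Lambda/n}$.} Here $n\varepsilon^2\le\Lambda/9$. The likelihood ratio $W=\prod_i(1+\varepsilon\xi_i)$ satisfies
\[
\mE_0W^2=(1+\varepsilon^2)^n,\qquad\mE_\varepsilon W^{-2}=\mE_0W^{-1}=(1-\varepsilon^2)^{-n}.
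\]
As $\varepsilon\le1/3$, both are at most $(1+9\varepsilon^2/8)^n\le e^{\Lambda/8}$. Taking $I=\emptyset$ shows $\mE_0\psi\le\alpha$. If also $\mE_\varepsilon\psi\ge1-\beta$, the Cauchy--Schwarz inequality and $0\le\psi\le1$ give
\[
(1-\beta)^2\le\bigl(\mE_0[\psi W]\bigr)^2\le\alpha e^{\Lambda/8},
\qquad
(1-\alpha)^2\le\bigl(\mE_\varepsilon[(1-\psi)W^{-1}]\bigr)^2\le\beta e^{\Lambda/8}.
\]
Both left sides exceed $0.36$, so $0.36<\min\{\alpha,\beta\}e^{\Lambda/8}=e^{1-7\Lambda/8}$. But $\min\{\alpha,\beta\}<0.2$ gives $\Lambda>2.6$ and $e^{1-7\Lambda/8}<0.3$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mmd}}

\begin{proof}
(i) By \eqref{eq:diam}, changing a record moves the vector \eqref{eq:Smmd} by at most $\Delta$ if the record is in one of the first $n$ positions, and by at most $n\Delta/m\le\Delta$ otherwise. This gives (C1), and (C2) with $\sum_ic_i^2=n\Delta^2(1+n/m)\le2n\Delta^2$. The vector $S(x^\pi)$ depends on $\pi$ only through the set $\{\pi(1),\dots,\pi(n)\}$. Its average over $\pi$ is zero, because the average of $k_{x_{\pi(i)}}$ does not depend on $i$. So (C3) holds. Finally, $\mE S(\tX)=\mu_P-\mu_Q$ and $n\Delta=\sqrt{2K}$, and Lemma~\ref{lem:dc} gives the claim.

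\medskip
(ii) Take $\varepsilon$ as in Lemma~\ref{lem:coin}. Let $Q$ be uniform on $\{y_+,y_-\}$ and let $P(\{y_\pm\})=(1\pm\varepsilon)/2$. Then
\[
\MMD_k(P,Q)=\frac\varepsilon2\|k_{y_+}-k_{y_-}\|\ge\frac{\sqrt{2\eta}}6\min\{1,\rho\}.
\]
Given a valid test, let $\psi(\xi)$ be its rejection probability when the first sample is $(y_{\xi_1},\dots,y_{\xi_n})$ and the second is drawn independently from $Q$. Fair signs produce the null $(Q,Q)$, and signs of mean $\varepsilon$ produce $(P,Q)$. Passing from $\xi$ to $\xi^I$ replaces the records indexed by $I$ with $y_+$. Validity therefore gives $\mE_0\psi(\xi^I)\le\alpha$ for $|I|\le r$. By Lemma~\ref{lem:coin}, the power against $(P,Q)$ is less than $1-\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hsic}}

\begin{proof}
(i) If $n=1$, the test never rejects and the separation condition is vacuous, since $\rho\ge1$ and $\HSIC_{k,\ell}\le2\sqrt{KL}$. Let $n\ge2$.

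By \eqref{eq:diam}, $\|\ell_{z_i}-\bar\ell\|\le\sqrt{2L}\,(n-1)/n$. The second form in \eqref{eq:Shsic} then shows that changing one $y$-entry moves $S$ by at most $2\sqrt{KL}\,(n-1)/n^2=\Delta/2$. By symmetry, the same holds for one $z$-entry. Changing a record of $x$ changes at most one entry of each kind in $x^\pi$. This gives (C1), and hence (C2). The average of $\ell_{z_{\pi(i)}}$ over $\pi$ is $\bar\ell$, so the same form gives (C3).

In $\bar k\otimes\bar\ell=n^{-2}\sum_{i,j}k_{Y_i}\otimes\ell_{Z_j}$, the $n$ diagonal terms have mean $\mE[k_Y\otimes\ell_Z]$ and the others have mean $\mE k_Y\otimes\mE\ell_Z$. Hence
\[
\|\mE S(\tX)\|=\frac{n-1}n\,\HSIC_{k,\ell}(P_{YZ}),
\qquad\text{while}\qquad
16\,n\Delta\rho=\frac{n-1}n\,64\sqrt{KL}\,\rho .
\]
Lemma~\ref{lem:dc} gives the claim.

\medskip
(ii) Take $\varepsilon$ as in Lemma~\ref{lem:coin}. Let $P_{YZ}$ give mass $(1+\varepsilon ss')/4$ to $(y_s,z_{s'})$ for signs $s,s'$. Its marginals are uniform, so
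\[
\HSIC_{k,\ell}(P_{YZ})=\frac\varepsilon4\bigl\|(k_{y_+}-k_{y_-})\otimes(\ell_{z_+}-\ell_{z_-})\bigr\|\ge\frac{\sqrt{\eta_Y\eta_Z}}6\min\{1,\rho\}.
\]
Given a valid test, let $\psi(\xi)$ be its rejection probability on the records $(y_{s_i},z_{s_i\xi_i})$, $i\in[n]$, averaged over independent fair signs $s_1,\dots,s_n$. Fair signs $\xi$ produce the null $P_Y\times P_Z$, and signs of mean $\varepsilon$ produce $P_{YZ}$. Passing from $\xi$ to $\xi^I$ replaces the $i$th record with $(y_{s_i},z_{s_i})$ for $i\in I$. Validity therefore gives $\mE_0\psi(\xi^I)\le\alpha$ for $|I|\le r$. By Lemma~\ref{lem:coin}, the power against $P_{YZ}$ is less than $1-\beta$.
\end{proof}

Both lower bounds use validity only against deterministic changes to a fixed set of at most $r$ records. They therefore apply to every test that is valid in this weaker sense, and in particular to the class of tests considered by \citet{schrab2025robust}.

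\end{document}
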